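# Deep Graph Attention under Symmetric Normalization: Thresholds and Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based graph neural networks (GNNs) learn how much each node should receive from every other node. This ability is lost when the rows of the cumulative attention matrix become proportional. To counter such smoothing, Lee et al. (2023) proposed AERO-GNN, which combines symmetrically normalized edge attention with signed hop attention. We determine how long this design can resist smoothing in terms of its *contrast* $\kappa$, the ratio between the largest and smallest pre-normalized scores of a layer.

On random $d$-regular graphs with $n$ nodes, self-loops, and large fixed $d$, the critical contrast is $d^{6/13}$ up to absolute constant factors. (**a**) Below it, every sequence of layers smooths within $O(\log n)$ layers. (**b**) Above it, an AERO-GNN of width five, with suitably chosen features and parameters, keeps a nearly maximal smoothness score for $n^{\Omega(1)}$ layers. For worst-case regular graphs with small second eigenvalue $\lambda$, the critical contrast is of order $\lambda^{-3/4}$. Both exponents rest on a new inequality: on sufficiently good expanders, symmetric normalization can shrink the mean row sum at a rate of order $\kappa^{-1/3}$ per layer, and no faster.

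## 1. Introduction

Attention-based GNNs weight their propagation in two ways. *Edge attention* weights the neighbors of a node within a layer, and *hop attention* weights the layers themselves. Lee et al. (2023) merged the two into a cumulative attention matrix $T^{(k)}$ and measured the diversity of its rows by a score $S(T^{(k)})\in[0,2]$. They proved that the score tends to zero for GATv2, GPRGNN, and DAGNN. For their own model, AERO-GNN, they proved that some parameters make the score positive at any given layer.

How large can this score be, and for how many layers? A positive score says little, since changing the sign of one row already produces it. Later theory does not settle the question either. Its convergence bounds (Wu et al., 2023; 2024) are either qualitative or depend exponentially on the radius of the graph, so they do not separate logarithmic from polynomial depth. They also mainly concern row-stochastic attention, and the layers of AERO-GNN are not row-stochastic.

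We show that this last difference matters. Each symmetrically normalized layer has spectral radius one, but a product of different layers can vanish exponentially. A model can therefore suppress the signal in the bulk of the graph until weak local structures dominate. Smoothing is decided by a competition between these two rates, and we determine both up to constant factors.

We make two main contributions, for regular graphs with self-loops:

1. **Limits.** Every sequence of layers smooths in $O(\log n)$ layers if $\kappa\le(8\lambda)^{-3/4}$, or, with high probability, if the graph is random and $\kappa\le d^{6/13}/20$. Hop attention then affects the score only through one sign per node.
2. **Matching constructions.** For large $d$, contrast $O(d^{6/13})$ gives $S(T^{(k)})\ge 2-o(1)$ for polynomially many layers on *every* large connected $d$-regular graph. Contrast $O(\lambda^{-3/4})$ does the same on some expanders. AERO-GNN realizes both constructions with suitable input features.

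## 2. Preliminaries

**Graphs.** Let $G$ be an undirected graph on $V=[n]$, $n\ge2$, in which every node has a self-loop. Thus the neighborhood $N(i)$ contains $i$. We call $G$ *$d$-regular* if $|N(i)|=d$ for all $i$. Let $P_{ij}=1/d$ for $j\in N(i)$ and $P_{ij}=0$ otherwise, and let $\lambda$ be the largest absolute eigenvalue of $P$ on $\mathbf 1^\perp$.

A *random $d$-regular graph* is a uniformly random simple $(d-1)$-regular graph with the loops added. "With high probability" (w.h.p.) refers to $n\to\infty$ with $d$ fixed.

**Edge Attention.** Layer $k$ assigns a score $w^{(k)}_{ij}>0$ to each ordered pair with $j\in N(i)$. The scores need not be symmetric. Symmetric normalization gives the matrix

$$A_k(i,j)=\frac{w^{(k)}_{ij}}{\sqrt{\sum_{j'\in N(i)}w^{(k)}_{ij'}\;\sum_{i'\in N(j)}w^{(k)}_{ji'}}}\qquad(j\in N(i)),$$

whose other entries are zero.

**Cumulative Attention.** Let $\bar T^{(k)}=A_k\cdots A_1$ and $T^{(k)}=\Gamma^{(k)}\bar T^{(k)}$, where the hop attention $\Gamma^{(k)}$ is a real diagonal matrix. With $|\cdot|_1$ the $\ell_1$ norm, the smoothness score is

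$$S(T)=\binom n2^{-1}\sum_{i<j}\left|\frac{T_i}{|T_i|_1}-\frac{T_j}{|T_j|_1}\right|_1,$$

where a zero row is normalized to zero. Let $\pi_i^{(k)}$ be the $i$-th row of $\bar T^{(k)}$ divided by its sum, and let $\Delta_k=\max_{i,j}|\pi^{(k)}_i-\pi^{(k)}_j|_1$.

**AERO-GNN.** The model computes $H^{(0)}=\mathrm{MLP}(X)$, $H^{(k)}=A_kH^{(k-1)}$, and $Z^{(k)}=\sum_{\ell\le k}\Gamma^{(\ell)}H^{(\ell)}$. Its scores are

$$w^{(k)}_{ij}=\mathrm{softplus}\Big(W_k^\top\,\mathrm{ELU}\big(\nu_kZ_i^{(k-1)}\,\Vert\,\nu_kZ_j^{(k-1)}\big)\Big),$$

where the fixed rescaling factors $\nu_k$ lie in a compact subinterval of $(0,\infty)$. Each hop coefficient is a learned linear function of the node's activated features, plus a learned bias for the layer.

## 3. Theoretical Analysis of Symmetric Normalization

Can a clever choice of scores postpone smoothing? This section gives limits that hold for arbitrary score sequences, and hence however the scores are computed from features. Appendix A contains every proof.

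### 3.1 Contrast and the Role of Hop Attention

**Assumption 1.** The graph $G$ is connected and $d$-regular, with self-loops.

**Definition 1.** A sequence of layers has ***contrast at most $\kappa$*** if, within each layer, the largest score is at most $\kappa$ times the smallest.

Lee et al. assume that parameters and features are bounded. For AERO-GNN this implies a contrast bound that is uniform over layers. A classical argument for positive matrix products (Birkhoff, 1957; Seneta, 2006) then shows that the rows eventually merge.

**Lemma 1.** *If $G$ has diameter $D$ and the contrast is at most $\kappa$, then*

$$\Delta_k\le2\big(1-(\kappa^2d)^{-D}\big)^{\lfloor k/D\rfloor}.$$

*If $\Gamma^{(k)}$ has $n_+$ positive, $n_-$ negative, and $n_0$ zero diagonal entries, then*

$$0\le S(T^{(k)})-\frac{2n_+n_-+n_0(n-n_0)}{\binom n2}\le\Delta_k .$$

*In particular, $S(T^{(k)})\le \frac n{n-1}+\Delta_k$.*

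**Remark 1.** Once $\Delta_k$ is small, the score only counts signs. Its limiting value is at most $n/(n-1)$, which balanced signs attain for even $n$. On large graphs, a score near $2$ must therefore come from edge attention.

### 3.2 Two Limitations of Edge Attention

**Limitation 1: The Bulk Cannot Vanish Too Fast.** A single layer can have a row sum as small as about $\kappa^{-1/2}$. On expanders, the long-run exponent is $1/3$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $\kappa\lambda\le1/2$, then for every sequence of contrast at most $\kappa$, the mean row sum of $\bar T^{(k)}$ is at least $(\frac12\kappa^{-1/3})^k$.*

*(b) There is an absolute constant $C$ such that, if $\kappa\ge C$ and $d\ge C\kappa^{2/3}\log d$, some sequence of contrast at most $\kappa$ has mean row sum at most $(C\kappa^{-1/3})^k$ for all $k\ge1$.*

The idea of (a) is clearest on the complete graph. There, for a positive vector $f$, the quantity

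$$(\text{geometric mean of }f)\cdot(\min f)^2$$

loses at most a factor of order $\kappa$ per layer. On a sparse graph, we replace both factors by robust averages that propagation preserves.

**Limitation 2: Small Sets Cannot Hold the Signal.** The competing rate is the growth of a vector supported on few nodes.

**Definition 2.** The graph has ***local gain at most $\theta$*** at contrast $\kappa$ if there are $p\in[2,\infty)$ and $\delta\in(0,1/4]$ such that

$$\|Ag\|_p\le\theta\|g\|_p\quad\text{and}\quad\|A^\top g\|_{p'}\le\theta\|g\|_{p'}$$

for every layer $A$ of contrast at most $\kappa$ and every $g$ supported on at most $\delta n$ nodes. Here $1/p+1/p'=1$.

**Lemma 2.** *(a) If $0<\lambda_0\le1/2$ and $\lambda\le\lambda_0$, the local gain is at most $2\kappa\lambda_0$, with $\delta=\lambda_0^2$.*

*(b) For $d\ge4$, a random $d$-regular graph w.h.p. has local gain at most $3\kappa d^{-8/13}+2\sqrt\kappa\,d^{-5/13}$, with $\delta$ depending only on $d$.*

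When the local gain is at most half the rate in Theorem 1(a), we prove that the rows merge quickly. This gives our first main result.

**Theorem 2.** *Under Assumption 1, in each of the following cases there are $C,c>0$ such that every sequence of contrast at most $\kappa$ satisfies*

$$\Delta_k\le n^Ce^{-ck}\qquad\text{for all }k.$$

*(a) $\lambda\le\kappa^{-4/3}/8$. The constants depend only on $\kappa$.*

*(b) $G$ is a random $d$-regular graph and $1\le\kappa\le d^{6/13}/20$. The bound holds w.h.p., simultaneously for all sequences, and the constants depend only on $d$.*

## 4. Proposed Construction: Hubs and Traps

We now show that both conditions in Theorem 2 are optimal up to absolute constant factors.

### 4.1 Overview

The construction alternates two layers. Their scores have the form $\mathrm{softplus}(a_i+b_j)$ with $a_i,b_j\in[1,t^3]$, so $\kappa$ is of order $t^3$.

**Hubs.** In each layer, a $t^{-2}$ fraction of the nodes are hubs, and every edge touching a hub gets a large score. Odd and even layers use disjoint hub sets. The bulk signal then shrinks by a factor $O(t^{-2})$ every two layers, which is optimal by Theorem 1(a).

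**Traps.** Around a few distant centers we remove the hubs. In one layer the neighbors of a center attend to it, and in the next the center attends to all of them. The signal returning to the center is multiplied by about $t^{9/2}/d$. This exceeds $t^{-2}$ when $t^{13/2}\gtrsim d$, that is, when $\kappa\gtrsim d^{6/13}$.

**Balance.** A single strongest trap would attract every row and cause smoothing again. We therefore tune all traps to the same growth rate, so that each row stays with nearby traps.

### 4.2 Guarantees

**Theorem 3.** *There is an absolute constant $C_*$ with the following properties.*

*(a) For each $d\ge C_*$ there is $c>0$ such that every sufficiently large graph satisfying Assumption 1 admits a sequence of period two and contrast at most $C_*d^{6/13}$ with*

$$S(T^{(k)})> 2-n^{-c}\qquad\text{for all }k\le n^c,$$

*for any hop attention with nonzero diagonal entries.*

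*(b) For each integer $q\ge C_*$, there are arbitrarily large $(q^2+q)$-regular graphs with $\lambda\le3/q$ on which the same conclusion holds with contrast at most $C_*q^{3/4}$.*

**Theorem 4.** *In both parts of Theorem 3, the contrast and score bounds are attained by an AERO-GNN with $\lfloor n^c\rfloor$ layers, hidden dimension five, and positive hop attention, for suitable pairwise distinct input features. Its parameters and hidden features are bounded independently of $n$.*

Let the *smoothing depth* $k^*(G,\kappa)$ be the least $k_0$ such that $S(\bar T^{(k)})\le1/2$ for all $k\ge k_0$ and all sequences of contrast at most $\kappa$.

**Corollary 1.** *Fix a sufficiently large $d$ and any $\kappa\ge1$. A random $d$-regular graph w.h.p. satisfies*

$$k^*(G,\kappa)=\begin{cases}\Theta(\log n)&\text{if }\kappa\le d^{6/13}/20,\\ n^{\Theta(1)}&\text{if }\kappa\ge C_*d^{6/13}.\end{cases}$$

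**Remark 2.** The normalization is responsible for these exponents. With row-wise (softmax) normalization, smoothing takes $O(\log n)$ layers whenever $\kappa\lambda\le1/4$. The same holds w.h.p. on random regular graphs when $\kappa\le d^{1-\varepsilon}$, for fixed $\varepsilon\in(0,1)$ and large $d$. We verify this comparison in Appendix A.3.

## 5. Discussion

Over-smoothing under attention has mostly been studied on a fixed graph. Wu et al. (2023) proved exponential convergence for softmax attention, allowing nonlinear activations. Wu et al. (2024) obtained the rate $(1-\epsilon^r)^{k/r}$, where $r$ is the radius and $\epsilon$ is a lower bound on the attention coefficients, and a similar rate in a setting with LayerNorm. On a regular graph $\epsilon^r\le1/n$, so this bound becomes useful only after at least about $n$ layers. Ed-dib and Aboussalah (2026) gave two-sided spectral bounds for a related row-dispersion score of a fixed walk, and left two-sided rates for attention outside their scope.

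The closest threshold result in the literature is due to Olesker-Taylor, Sauerwald, and Sylvester (2024). They consider one reversible walk on a bounded-degree expander. Its spectral gap stays constant if adjacent edge weights have ratio close to one, and can be polynomially small if the ratio is $2d$. Their slow example also uses distant attracting centers. Our layers vary with depth and do not conserve mass, and our two bounds differ only by an absolute constant.

Several of our tools are borrowed. Splitting growth into local and bulk parts is a Lasota–Yorke inequality. Lemma 5 follows the weighted-norm proof of Harris' theorem (Hairer and Mattingly, 2011); Bansaye et al. (2019) give a non-conservative version. The exponential weights in Appendix A.4 follow Combes and Thomas (1973). To our knowledge, the potential behind the exponent $1/3$, the hub construction, and the resulting thresholds are new.

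The results have limitations. They concern large regular graphs, and the constants are not meant for benchmark sizes. The constructions show what the model can express and say nothing about training. Their cumulative attention decays in magnitude, and Theorem 4 uses small hop coefficients; the scale-invariant score $S$ sees neither. Finally, our limits concern each $T^{(k)}$, while the sum $\sum_\ell T^{(\ell)}$ can still retain information from shallow layers.

## A. Proofs

**Conventions.** Let $\mu$ be the uniform probability measure on $V$, let $\mathbb E$ be its expectation, and let $\|g\|_p=(\mathbb E|g|^p)^{1/p}$. Inequalities between vectors or matrices are entrywise.

Scaling all scores of a layer does not change the layer, so we assume $w_{ij}\in[1,\kappa]$ when proving limits. Put $r_i=\sum_jP_{ij}w_{ij}\in[1,\kappa]$ and $Q_{ij}=P_{ij}w_{ij}/r_i$. Then $Q$ is row-stochastic, and

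$$A_{ij}=\frac{P_{ij}w_{ij}}{\sqrt{r_ir_j}}=\sqrt{\frac{r_i}{r_j}}\,Q_{ij},\qquad\kappa^{-1}P\le A\le\kappa P,\qquad \kappa^{-1}P\le Q\le\kappa P.\tag{1}$$

We write $f_k=\bar T^{(k)}\mathbf 1$ for the vector of row sums, with $f_0=\mathbf 1$.

**Cited Results.** Besides the Perron–Frobenius theorem and standard inequalities, we use four facts.

- **(F1)** For fixed $D\ge3$ and $\eta>0$, w.h.p. all adjacency eigenvalues of a random simple $D$-regular graph except the top one have absolute value at most $2\sqrt{D-1}+\eta$ (Friedman, 2008). Hence our random graph has $\lambda\le3/\sqrt d$ w.h.p.
- **(F2)** For fixed $D\ge3$ there is $\delta_0\in(0,1)$ such that, w.h.p., every set $U$ of at most $\delta_0n$ nodes of that simple graph spans at most $\frac54|U|$ edges (Hoory et al., 2006, Section 4.6).
- **(F3)** A simple graph of maximum degree less than $h$ has a proper $h$-coloring whose class sizes differ by at most one (Hajnal and Szemerédi, 1970).
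- **(F4)** Suppose each of finitely many events has probability at most $\eta$ and is mutually independent of all but $D$ others. If $e\eta(D+1)\le1$, then with positive probability none occurs (the local lemma; Erdős and Lovász, 1975).

### A.1 Regarding Hop Attention

*Proof of Lemma 1.* If $B=A_{k+\ell}\cdots A_{k+1}$, then

$$\pi_i^{(k+\ell)}=\sum_j\frac{B_{ij}f_k(j)}{(Bf_k)(i)}\,\pi_j^{(k)}.$$

This is a convex combination, so $\Delta_k$ is nonincreasing. For $\ell=D$, every entry of $B$ lies in $[(\kappa d)^{-D},\kappa^D]$. The $j$-th coefficient is then at least $(\kappa^2d)^{-D}f_k(j)/|f_k|_1$, which does not depend on $i$. Hence $\Delta_{k+D}\le(1-(\kappa^2d)^{-D})\Delta_k$.

A pair of rows of $T^{(k)}$ contributes exactly $2$ to the sum defining $S$ if the signs are opposite, exactly $1$ if just one row is zero, and at most $\Delta_k$ otherwise. Finally, $2n_+n_-+n_0(n-n_0)\le(n^2-n_0^2)/2$. ∎

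### A.2 Regarding Limitation 1

Call $\xi\ge0$ a *density* if $\mathbb E\xi=1$. Define two compact sets of densities,

$$\Xi_0=\{\xi:\|\xi-1\|_2\le\kappa^{-1/2}\}\ \subseteq\ \Xi_1=\{\xi:\|\xi\|_2\le2\sqrt\kappa\}.$$

For $e\in\{0,1\}$, let $m_e(u)=\min_{\xi\in\Xi_e}\mathbb E[\xi u]$. For $f>0$, define the potential

$$\Phi(f)=\exp\Big(\tfrac13m_0(\log f)+\tfrac23m_1(\log f)\Big).$$

It is homogeneous of degree one, and $\Phi(\mathbf 1)=1$. Since $m_1\le m_0\le\mathbb E$, we have $\Phi(f)\le\mathbb Ef$.

**Lemma 3.** *If $\kappa\lambda\le1/2$, then $\Phi(Af)\ge\frac12\kappa^{-1/3}\Phi(f)$ for every layer $A$ of contrast at most $\kappa$ and every $f>0$.*

*Proof.* We first show that

$$P\,\Xi_1\subseteq\Xi_0\qquad\text{and}\qquad Q^\top\Xi_1\subseteq\Xi_1.\tag{2}$$

Let $\xi\in\Xi_1$. Then $\|P\xi-1\|_2\le2\lambda\sqrt\kappa\le\kappa^{-1/2}$, which is the first inclusion. The density $\eta=Q^\top\xi$ satisfies $\eta\le\kappa P\xi$, so

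$$\|\eta\|_2\le\|\min(\eta,\kappa)\|_2+\|(\eta-\kappa)_+\|_2\le\sqrt\kappa+\kappa\|P\xi-1\|_2\le2\sqrt\kappa .$$

Now put $u=\log f$, $u'=\log Af$, and $\chi=\frac12\log r\in[0,\frac12\log\kappa]$. By (1) and $w\ge1$,

$$Af=r^{1/2}\,Q(r^{-1/2}f)\qquad\text{and}\qquad Af\ge r^{-1/2}\,P(r^{-1/2}f).$$

Jensen's inequality turns these into

$$u'\ge\chi+Qu-\tfrac12\log\kappa,\qquad u'\ge-\chi+Pu-P\chi.\tag{3}$$

For $\xi\in\Xi_0$, the function $\xi-1$ has mean zero, so Cauchy–Schwarz gives

$$|\mathbb E[\xi\chi]-\mathbb E\chi|\le\tfrac14\kappa^{-1/2}\log\kappa\le\tfrac14.$$

Test the first inequality of (3) against $\Xi_0$, and test the sum of both against $\Xi_1$. Using (2), we obtain

$$\begin{aligned}m_0(u')&\ge m_1(u)+\mathbb E\chi-\tfrac12\log\kappa-\tfrac14,\\ 2m_1(u')&\ge m_1(u)+m_0(u)-\mathbb E\chi-\tfrac12\log\kappa-\tfrac14 .\end{aligned}$$

Adding cancels $\mathbb E\chi$ and gives $\Phi(Af)\ge e^{-1/6}\kappa^{-1/3}\Phi(f)$. ∎

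*Proof of Theorem 1.* Part (a) follows from Lemma 3 and $\mathbb Ef_k\ge\Phi(f_k)$.

For (b), consider scores $\mathrm{softplus}(a_i+b_j)$ with $a_i,b_j\in[1,t^3]$. Since $x<\mathrm{softplus}(x)<2x$ for $x\ge2$, their contrast is less than $2t^3$. In this proof, $O$ and $\Theta$ hide absolute constants.

Suppose that $t\ge2$ and that $d/t^2$ is at least a large constant times $\log d$. Independently place each node in $Y_1$, in $Y_2$, or in neither, with probabilities $t^{-2}$, $t^{-2}$, and $1-2t^{-2}$. Call node $i$ bad unless

$$\frac d{2t^2}\le|N(i)\cap Y_e|\le\frac{2d}{t^2}\qquad\text{for }e=1,2.$$

By Chernoff's bound, each node is bad with probability at most $4\exp(-d/(8t^2))$. Each such event depends on at most $d^2$ others. By (F4), we may fix disjoint sets $Y_1,Y_2$ with no bad node.

Let the *hub layer* $\hat A_e$ have $a=b=t^3$ on $Y_e$ and $a=b=1$ elsewhere. Then $r=\Theta(t^3)$ on $Y_e$ and $r=\Theta(t)$ elsewhere. Thus $d\,\hat A_e(i,j)$ is $O(1/t)$ if $i,j\notin Y_e$, and $O(t)$ otherwise.

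Let $\phi_e$ equal $t^2$ on $Y_e$ and $1$ elsewhere, and put $e'=3-e$. Note that $P\phi_{e'}\le3$ and that $\phi_{e'}=1$ on $Y_e$. Therefore

$$(\hat A_e\phi_{e'})(i)\le\begin{cases}3\cdot O(1/t)+2t^{-2}\cdot O(t)&\text{if }i\notin Y_e,\\ 3\cdot O(t)&\text{if }i\in Y_e.\end{cases}$$

So for an absolute constant $C_0$,

$$\hat A_e\phi_{e'}\le(C_0/t)\,\phi_e.\tag{4}$$

Alternating $\hat A_1$ and $\hat A_2$, and using $\mathbf 1\le\phi_2$, gives $\mathbb Ef_k\le3(C_0/t)^k$. Take $t=(\kappa/2)^{1/3}$. ∎

### A.3 Regarding Limitation 2

*Proof of Lemma 2.* **Expanders.** Take $p=2$. If $g$ is supported on at most $\lambda_0^2n$ nodes, then

$$\|P|g|\|_2\le\mathbb E|g|+\lambda\|g\|_2\le2\lambda_0\|g\|_2.$$

Now use $A\le\kappa P$ and $A^\top\le\kappa P$.

**Random graphs.** Take $p=13/5$, $p'=13/8$, and $\delta=\delta_0/d$. Let $U$ be the union of the neighborhoods of the support of $g$, so that $|U|\le\delta_0n$. By duality, it suffices to bound the $\ell_p$ operator norm of the submatrix of $A$ on $U\times U$.

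By (F2), every nonempty subset of $U$ contains a node with at most two other neighbors in that subset. We can therefore order $U$ so that each node has at most two later neighbors. Split the submatrix as $A^\uparrow+A^\downarrow$, where $A^\uparrow$ keeps the entries $(i,j)$ with $j$ equal to or later than $i$.

The row sums of $A^\uparrow$ are at most $3\kappa/d$, and its column sums are at most $\kappa$. By interpolation, its norm is at most

$$\kappa^{1/p}(3\kappa/d)^{1/p'}\le3\kappa d^{-8/13}.$$

For $A^\downarrow$, we use $r_j\ge1$, $\sum_jw_{ij}^{p'}\le\kappa^{p'-1}dr_i$, and $1/p'\ge1/2$ to get

$$\Big(\sum_jA_{ij}^{p'}\Big)^{1/p'}\le d^{-1/p}\kappa^{1/p}\,r_i^{1/p'-1/2}\le\sqrt\kappa\,d^{-5/13}.$$

Apply Hölder's inequality to each row of $A^\downarrow$ and sum the $p$-th powers. Each column has at most two nonzero entries, so the norm is at most $2^{1/p}\sqrt\kappa\,d^{-5/13}$. ∎

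The next two lemmas share two elementary estimates. Let $\tau(g)$ be the $(\lfloor\delta n\rfloor+1)$-th largest entry of $|g|$. Then $\mu\{|g|>\tau(g)\}\le\delta\le\mu\{|g|\ge\tau(g)\}$. Splitting $g$ at this level shows that, under local gain at most $\theta$, *every* $g$ satisfies

$$\|Ag\|_p\le\theta\|g\|_p+\kappa\tau(g),\qquad\|A^\top g\|_{p'}\le\theta\|g\|_{p'}+\kappa\tau(g).\tag{5}$$

Also, if $\lambda\le1/2$ and $\mu(U)\ge\delta$, Chebyshev's inequality gives

$$\mu\{P^L1_U<\delta/2\}\le4^{1-L}\delta^{-2}\mu(V\setminus U).\tag{6}$$

We first show that the row sums stay spread out.

**Lemma 4.** *Suppose that $\kappa\lambda\le1/2$ and that the local gain is at most $\theta=\frac14\kappa^{-1/3}$. There is $K=K(\kappa,\delta)$ such that, for every sequence of contrast at most $\kappa$, the numbers $\Phi_s=\Phi(f_s)$ satisfy*

$$\Phi_{s+1}\ge2\theta\,\Phi_s,\qquad\|f_s\|_p\le K\Phi_s,\qquad\mu\{f_s<\Phi_s/K\}\le\delta/2\qquad(s\ge0).\tag{7}$$

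*Proof.* The first inequality is Lemma 3. Constants $C$ below depend only on $\kappa$ and $\delta$.

**Step 1: The potential controls the lower tail.** We claim that every $f>0$ satisfies

$$\big\|\big(\log(\|f\|_p/f)\big)_+\big\|_2\le\sqrt\kappa\,\big(2+\log(\|f\|_p/\Phi(f))\big).\tag{8}$$

Normalize $\|f\|_p=1$, and put $u=\log f$ and $v=(-u)_+$. We may assume $v\ne0$. The function

$$\xi=1+\kappa^{-1/2}(v-\mathbb Ev)/\|v\|_2$$

lies in $\Xi_0$, and $\mathbb Ev\le\|v\|_2$ gives $\mathbb E[\xi v]\ge\kappa^{-1/2}\|v\|_2$. Since $u_+^2\le f$, we also have $\mathbb E[\xi u_+]\le\|\xi\|_2\le2$. Hence $\log\Phi(f)\le\mathbb E[\xi u]\le2-\kappa^{-1/2}\|v\|_2$, which is (8).

**Step 2: A large quantile raises the potential.** Fix a horizon $k$, and let $M=\max_{s\le k}\|f_s\|_p/\Phi_s\ge1$. Let $L$ be the least integer with $2^L\ge8\kappa/\delta$. For $s\le k$, put $\tau_s=\tau(f_s)$ and

$$v=\Big(\log\frac{\tau_s}{f_s}\Big)_+,\qquad v'=\Big(\log\frac{\delta\kappa^{-L}\tau_s}{2f_{s+L}}\Big)_+ .$$

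Since $\tau_s\le\|f_s\|_p/\delta$, inequality (8) gives $\|v\|_2\le\sqrt\kappa\log M+C$.

For $y\ge0$, the set $U=\{v\le y\}$ has measure at least $\delta$, and $f_{s+L}\ge\kappa^{-L}\tau_se^{-y}P^L1_U$. By (6),

$$\mu\{v'>y\}\le4^{1-L}\delta^{-2}\mu\{v>y\}.$$

Integrating in $y$ gives $\|v'\|_2\le\|v\|_2/(4\kappa)$. Consequently,

$$\log\Phi_{s+L}\ge m_1(\log f_{s+L})\ge\log\frac{\delta\kappa^{-L}\tau_s}2-2\sqrt\kappa\,\|v'\|_2\ge\log\tau_s-\tfrac12\log M-C .$$

That is, $\tau_s\le C\sqrt M\,\Phi_{s+L}$.

**Step 3: Closing the estimate.** Let $\ell\ge0$ with $\ell+L\le k$. Iterating (5) gives

$$\|f_{\ell+L}\|_p\le\kappa^L\|f_\ell\|_p\le\kappa^L\Big(\theta^\ell+\kappa\sum_{s<\ell}\theta^{\ell-1-s}\tau_s\Big)\le C\sqrt M\,\Phi_{\ell+L}.$$

The last inequality uses Step 2, $\Phi_{s+L}\le(2\theta)^{s-\ell}\Phi_{\ell+L}$, and $1\le(2\theta)^{-\ell-L}\Phi_{\ell+L}$. For $s<L$, we have $\|f_s\|_p/\Phi_s\le(\kappa/(2\theta))^L$.

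Hence $M\le C\sqrt M$, so $M$ is bounded independently of $k$. This proves the second inequality of (7). After enlarging $K$, the third follows from (8), Chebyshev's inequality, and $\Phi_s\le\|f_s\|_p$. ∎

**Lemma 5.** *Let $\lambda\le1/2$, and let $A_1,A_2,\dots$ be any matrices satisfying $\kappa^{-1}P\le A_s\le\kappa P$ and (5). If some positive numbers $\Phi_s$ satisfy (7), then $\Delta_k\le n^Ce^{-ck}$, where $C,c>0$ depend only on $\kappa,\theta,\delta,K$.*

*Proof.* By (7),

$$\Phi_s\le2K\,\mathbb Ef_s,\qquad\text{and hence}\qquad\Phi_{s+1}\le2\kappa K^2\Phi_s.\tag{9}$$

Given any vector $g_k$, propagate it backward by $g_{s-1}=A_s^\top g_s$. Then $\mathbb E[g_sf_s]$ does not depend on $s$. Define

$$N_s=\mathbb E[|g_s|f_s],\qquad\sigma_s=\Phi_s\|g_s\|_{p'}.$$

Positivity and Hölder's inequality give $N_{s-1}\le N_s\le K\sigma_s$. By (7), $N_s\ge\frac\delta{2K}\Phi_s\tau(g_s)$. With $C_1=\kappa K/(\theta\delta)$, inequality (5) therefore yields

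$$\sigma_{s-1}\le\tfrac12\sigma_s+\frac\kappa{2\theta}\Phi_s\tau(g_s)\le\tfrac12\sigma_s+C_1N_s.\tag{10}$$

**Step 1: Cancellation.** We find an integer $L$ and $c_1\in(0,1)$ such that

$$s\ge L,\quad\mathbb E[g_sf_s]=0,\quad\sigma_s\le8C_1N_s\quad\Longrightarrow\quad N_{s-L}\le(1-c_1)N_s .$$

We may assume $N_s=2$. Let $h^+_s$ and $h^-_s$ be the positive and negative parts of $g_s$, and propagate each backward. For either one, denoted $h$, we have $\mathbb E[h_\ell f_\ell]=1$. Hence $\Phi_\ell\|h_\ell\|_{p'}\ge1/K$ for all $\ell\le s$. Also $\Phi_s\|h_s\|_{p'}\le16C_1$.

Choose positive integers $L_1,L_2$ with $16C_12^{-L_1}\le1/(2K)$ and $4^{1-L_2}\delta^{-2}\le1/4$, and put $L=L_1+L_2$. Iterating the first inequality of (10) for $h$ gives

$$\frac1K\le\frac1{2K}+\frac\kappa\theta\max_{s-L_1<\ell\le s}\Phi_\ell\,\tau(h_\ell).$$

So for some $\ell$ in this range, $h_\ell\ge\theta/(2\kappa K\Phi_\ell)$ on a set of measure at least $\delta$. Between $L_2$ and $L$ backward steps remain until time $s-L$. By $A^\top\ge\kappa^{-1}P$, (6), and (9), we get $h_{s-L}\ge c/\Phi_{s-L}$ outside a set of measure at most $1/4$.

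Apply this to both $h^+$ and $h^-$, and use (7). On at least a quarter of the nodes,

$$\min(h^+_{s-L},h^-_{s-L})\,f_{s-L}\ge c/K.$$

The claim follows from $|g|=h^++h^--2\min(h^+,h^-)$.

**Step 2: Contraction.** Suppose $\mathbb E[g_kf_k]=0$. Put $\epsilon=c_1/(4C_1)$ and $\Psi_s=N_s+\epsilon\sigma_s$. By (10), $\sigma_{s-L}\le\frac12\sigma_s+2C_1N_s$ for $s\ge L$. There are two cases.

- If $\sigma_s\le8C_1N_s$, Step 1 gives $\Psi_{s-L}\le(1-c_1/2)\Psi_s$.
- Otherwise $\sigma_{s-L}\le\frac34\sigma_s$, so $\Psi_{s-L}\le\Psi_s-\epsilon\sigma_s/4$. In this case $\Psi_s\le(\epsilon+\frac1{8C_1})\sigma_s$.

In both cases $\Psi$ contracts by a fixed factor. Since $N_0\le N_s$ for all $s$, we conclude that $N_0\le Ce^{-ck}\sigma_k$.

**Step 3: Comparing rows.** Take

$$g_k=n\left(\frac{1_{\{i\}}}{f_k(i)}-\frac{1_{\{j\}}}{f_k(j)}\right).$$

Then $\mathbb E[g_kf_k]=0$, $N_0=|\pi_i^{(k)}-\pi_j^{(k)}|_1$, and $\sigma_k\le n\Phi_k/\min f_k$. For $J=\lceil\log_2(2n)\rceil$, every entry of $P^J$ is at least $1/(2n)$. If $k\ge J$, then (9) gives

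$$f_k\ge\tfrac12\kappa^{-J}\,\mathbb Ef_{k-J}\ge n^{-C}\Phi_k,$$

and the bound follows. For $k<J$, it follows from $\Delta_k\le2$ after enlarging $C$. ∎

*Proof of Theorem 2.* By Lemmas 4 and 5, it suffices to check that $\kappa\lambda\le1/2$ and that the local gain is at most $\frac14\kappa^{-1/3}$.

For (a), we have $\kappa\lambda\le1/8$, and Lemma 2(a) applies with $\lambda_0=\kappa^{-4/3}/8$.

For (b), we may take $\kappa=d^{6/13}/20$. Then (F1) gives $\kappa\lambda\le3/20$. In Lemma 2(b),

$$\kappa^{1/3}\big(3\kappa d^{-8/13}+2\sqrt\kappa\,d^{-5/13}\big)=3\cdot20^{-4/3}+2\cdot20^{-5/6}<\tfrac14 .\qquad∎$$

*Proof of Remark 2.* For the row-normalized matrices $Q$, we have $f_s=\mathbf 1$. So Lemma 5 applies with $\Phi_s=K=1$ once their local gain is at most $1/2$. If $\kappa\lambda\le1/4$, this follows from the proof of Lemma 2(a).

On random graphs, use the splitting of Lemma 2(b). The part $Q^\downarrow$ has row sums at most $1$ and column sums at most $2\kappa/d$. The gain is thus at most $3\kappa d^{1/p-1}+(2\kappa/d)^{1/p}$. For $p=2/\varepsilon$, this tends to zero as $d\to\infty$. ∎

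### A.4 Regarding the Construction

*Proof of Theorem 3.* We treat both parts together.

**Step 1: Graphs and parameters.** For (a), let $t=C'd^{2/13}$, where $C'$ is a large absolute constant.

For (b), let $n$ be a large multiple of $2q$. By (F1), there is a simple $q^2$-regular graph on $n$ nodes whose nontrivial adjacency eigenvalues have absolute value at most $2q$. By (F3), its nodes split into independent sets of size $q$. Turn each of these sets into a clique with loops. The added adjacency matrix has norm $q$, so the new graph has $d=q^2+q$ and $\lambda\le3q/d\le3/q$. Let $t=C'q^{1/4}$.

For large $d$, the hub layers of Appendix A.2 exist in both cases. Put $\phi=\phi_2$ and $\rho=8C_0^2/t^2$, which is at most $1/2$ for large $d$. By (4),

$$\hat A_2\hat A_1\phi\le\tfrac\rho8\,\phi,\qquad1\le\phi\le t^2.\tag{11}$$

Below, $O$, $\Omega$, and $\Theta$ hide absolute constants, while $C$ and $c$ may depend on $d$ and $t$.

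Put $\beta=(2t^3d)^{-2}$, and choose an integer $L$ with $2^{-(L-1)/2}\le\beta^3/2$. Let $R=\lfloor(\log_dn)/(4L)\rfloor$, which is large when $n$ is large. Choose a maximal set of *centers* at pairwise distance at least $3R$. Every node is within distance $3R$ of a center.

**Step 2: Traps.** Each center $o$ has a parameter $z_o\in[0,1]$. On the ball of radius $2$ around $o$, replace each value $a_i$ or $b_i$ of the two hub layers by

$$(1-z_o)\cdot(\text{hub value})+z_o\cdot(\text{trap value}).$$

All trap values equal $1$, with the following exceptions.

- In (a), $b_o=t^3$ in layer 1 and $a_o=t^3$ in layer 2.
- In (b), $b=t^3$ in both layers on the added clique $U_o$ that contains $o$.

Call the resulting layers $A_1$ and $A_2$, repeat them alternately, and put $B=A_2A_1$. The contrast is less than $2t^3$, which has the required order. The row sums of $B$ are at most $C$. Moreover, $B_{ij}\ge\beta$ if $\mathrm{dist}(i,j)\le2$, and $B_{ij}=0$ otherwise.

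The parameter $z_o$ affects $r$ only within distance $3$ of $o$, the rows of $A_1$ and $A_2$ within distance $4$, and the rows of $B$ within distance $5$. Call this last ball the *core* of $o$. Outside the cores, the rows of $B$ equal those of $\hat A_2\hat A_1$.

**Step 3: Balancing.** Let $B_o$ be the principal submatrix of $B$ on the ball $V_o$ of radius $R$ around $o$. It is irreducible, and among the trap parameters it depends only on $z_o$. At $z_o=0$, its spectral radius is at most $\rho/8$ by (11). We claim that at $z_o=1$ it is at least $\rho$.

In (a), layer 1 has $r_j=O(1+t^3/d)=O(1)$ on $N(o)$. Hence $A_1(j,o)=\Omega(t^3/d)$ for $j\in N(o)$. Layer 2 has $r_o=\Theta(t^3)$, and $r_j=\Theta(1)$ for $j\in N(o)\setminus\{o\}$. Hence $A_2(o,j)=\Omega(t^{3/2}/d)$ for these $j$. Summing over them,

$$B_{oo}=\Omega(t^{9/2}/d)=\Omega\big(C'^{\,13/2}t^{-2}\big).$$

In (b), both layers have $r_j=O(1+t^3q/d)=O(1)$ on $U_o$, so their entries on $U_o\times U_o$ are $\Omega(t^3/d)$. Every row sum of the submatrix of $B$ on $U_o$ is therefore

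$$\Omega\big((t^3q/d)^2\big)=\Omega\big(C'^{\,8}t^{-2}\big).$$

For large $C'$, both quantities exceed $\rho$, which proves the claim. By continuity, we can fix each $z_o$ so that $B_o$ has spectral radius exactly $\rho$.

**Step 4: Localized eigenvectors.** Let $h_o$ be the Perron vector of $B_o$, normalized by $h_o(o)=1$ and extended by zero. For adjacent $i,j\in V_o$ we have $\rho h_o(i)\ge\beta h_o(j)$. Thus $\beta^5\le h_o\le\beta^{-5}$ on the core.

Let $\zeta=2^{-\mathrm{dist}(\cdot,o)}\phi$. By (11), $B\zeta\le\frac\rho2\zeta$ outside the cores. If the maximum of $h_o/\zeta$ over $V_o$ were attained at a node $i$ outside the core, then

$$\rho h_o(i)=(Bh_o)(i)\le\tfrac\rho2h_o(i),$$

which is impossible. It follows that

$$h_o\le C\,2^{-\mathrm{dist}(\cdot,o)},\qquad Bh_o=\rho h_o+e_o,\qquad0\le e_o\le C2^{-R}.\tag{12}$$

Here $e_o$ is supported at distance $R+1$ or $R+2$ from $o$. The balls of radius $R+2$ around different centers are disjoint.

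**Step 5: A weighted upper bound.** Let $\omega>0$ be any function on $V$ that changes by a factor of at most $\sqrt2$ across each edge, and let $2^{-R/4}\le\epsilon\le1$. Define

$$\psi=\sum_o\omega(o)h_o+\epsilon\,\omega\phi .$$

By (12), $\epsilon\omega\le\psi\le C\omega$. We have three estimates:

- Outside the cores, $B(\omega\phi)\le\frac\rho4\omega\phi$ by (11).
- On the core of $o$, $B(\omega\phi)\le C\omega(o)h_o$.
- Everywhere, $\sum_o\omega(o)e_o\le C2^{-R/2}\omega\le\frac\rho2\epsilon\,\omega\phi$, provided that $R$ is large.

Together they give $B\psi\le(\rho+C\epsilon)\psi$. Hence

$$B^m\omega\le C\epsilon^{-1}(\rho+C\epsilon)^m\,\omega\qquad(m\ge0).\tag{13}$$

**Step 6: Each row stays near its node.** Fix $i$, and let $F$ be the set of nodes at distance more than $LR$ from $i$. Apply (13) with $\omega=2^{\mathrm{dist}(\cdot,i)/2}$ and $\epsilon=2^{-R/4}$. Since $1_F\le2^{-LR/2}\omega$, for $m\le1/\epsilon$ we get

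$$B^m1_F\le C\rho^m2^{-(L-1)R/2}\le C\rho^m\beta^{3R}2^{-R}\qquad\text{on }N(i).$$

On the other hand, $B^m\mathbf 1\ge c\rho^m\beta^{3R}$ at every node $x$. For $m<3R$, this follows from the diagonal entries of $B$. For $m\ge3R$, take a center $o$ within distance $3R$ of $x$, and combine

$$\mathbf 1\ge ch_o,\qquad B^{m-3R}h_o\ge\rho^mh_o,\qquad (B^{3R})_{xo}\ge\beta^{3R}.$$

Thus $B^m1_F\le C2^{-R}B^m\mathbf 1$ on $N(i)$. Since $\bar T^{(2m)}=B^m$ and $\bar T^{(2m+1)}=A_1B^m$, the distribution $\pi_i^{(k)}$ gives mass at most $C2^{-R}$ to $F$ for all $k\le2^{R/4}$.

If $\mathrm{dist}(i,j)>2LR$, the normalized rows $i$ and $j$ of $T^{(k)}$ are therefore at $\ell_1$ distance at least $2-C2^{-R}$, whatever their signs. At most $d^{2LR}\le\sqrt n$ nodes lie within distance $2LR$ of any node. Hence

$$S(T^{(k)})\ge\Big(1-\frac{\sqrt n}{n-1}\Big)\big(2-C2^{-R}\big)\qquad\text{for }k\le2^{R/4}.$$

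Since $R$ grows as a positive constant times $\log n$, the theorem follows. ∎

*Proof of Theorem 4.* Let $(a^1,b^1)$ and $(a^2,b^2)$ be the values defining $A_1$ and $A_2$. Take

$$H_i^{(0)}=X_i=(a^1_i,\;b^1_i,\;a^2_i,\;b^2_i,\;i/n).$$

These vectors are positive and pairwise distinct. Set all hop-attention weight vectors to zero. Set the hop bias to $1$ at layer $0$ and to $\gamma$ at all later layers.

First let $\gamma=0$. Then $Z^{(k)}=H^{(0)}$ for all $k$, and ELU acts as the identity. A vector $W_k$ with two entries equal to $1/\nu_k$ selects $a^1_i+b^1_j$ for odd $k$ and $a^2_i+b^2_j$ for even $k$. The edge attention is then exactly that of Theorem 3.

Apply (13) with $\omega=\mathbf 1$ and a constant $\epsilon$ small enough that $\rho+C\epsilon\le1$. This gives $B^m\mathbf 1\le C$, so all hidden features are bounded independently of $n$ and $k$.

Over the finitely many layers $k\le n^c$, the scores, the features, and $S(\bar T^{(k)})$ are continuous in $\gamma$. The strict contrast and score bounds therefore persist for sufficiently small $\gamma>0$, and the features remain bounded. For such $\gamma$, we have $S(T^{(k)})=S(\bar T^{(k)})$. ∎

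*Proof of Corollary 1.* By (F1), the graph is w.h.p. connected with diameter $O(\log n)$. Rows of $\bar T^{(k)}$ at distance more than $2k$ have disjoint supports, so $S(\bar T^{(k)})=2-o(1)$ for $k\le\frac14\log_dn$. Together with Theorem 2(b), this gives the first case. In the second case, Theorem 3(a) gives the polynomial lower bound and Lemma 1 gives the polynomial upper bound. ∎
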